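# Learning Overcomplete HMMs: Conditioning Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hidden Markov models with $n$ states and an output alphabet of size $m\ll n$. Sharan, Kakade, Liang and Valiant learned such models in polynomial time when the outputs are random and the transition matrix is well-conditioned, sparse, and nearly free of short cycles. We show that once $m\ge\log^{1+\delta}n$, conditioning is the only one of these three properties that is needed. If the chain and its time reversal have $\ell_1$ condition number at most $\kappa$ and no state is rare, the parameters can be learned in time polynomial in $n$ and $\kappa^{\log_m n}$. The output distributions may be chosen by an adversary and then randomly perturbed. In particular, learning takes polynomial time whenever $\kappa$ is polynomial in $m$. Both thresholds are essentially tight: $\kappa^{\Omega(\log_m n)}$ samples can be necessary, and for $m=o(\log n)$ even constant $\kappa$ can require superpolynomially many samples.

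## 1 Introduction

A hidden Markov model (HMM) is *overcomplete* if its number of states $n$ is much larger than its number of output symbols $m$. The classical spectral algorithms [3, 11, 14] need linearly independent output distributions, and hence $m\ge n$. They ask little of the transition matrix $T$ beyond good conditioning.

The overcomplete theory has asked for much more. Sharan, Kakade, Liang and Valiant [16] gave a polynomial time guarantee for small alphabets under four assumptions: $T$ is well-conditioned, $T$ is sparse, $T$ has almost no mass on short cycles, and the output distributions are random with small support. They asked whether the second and third assumptions are needed, and conjectured that the fourth could be replaced by a smoothed model. This leaves three questions:

1. Can conditioning alone, with no condition on the transition graph, make an overcomplete HMM learnable?
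2. How does the cost of learning grow with the condition number?
3. How small can the alphabet be?

**Our contributions.** Call a chain *$\kappa$-conditioned* if $\|Tx\|_1\ge\|x\|_1/\kappa$ for all $x$, and the same holds for the time-reversed chain. This is the notion used in [16]. We first record what cannot be done.

**Theorem 1 (simplified).** *Let the output distributions be uniformly random. For $m\le n^{1/3}$ and $8\le\kappa\le n$, some $\kappa$-conditioned chain with uniform stationary distribution needs $\kappa^{\Omega(\log_m n)}$ samples. For $m=o(\log n)$, some such chain with $\kappa=8$ needs $n^{\omega(1)}$ samples.*

Our main result shows that these are essentially the only obstacles. In the *$\rho$-smoothed* model, an adversary picks the chain and the output distributions. Each output distribution is then mixed, with weight $\rho$, with an independent uniformly random distribution. Write $\pi_{\min}$ for the smallest stationary probability.

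**Theorem 2 (simplified).** *Fix $\delta\in(0,1]$. Let $\log^{1+\delta}n\le m\le n$ and $\rho\ge m^{-\delta/20}$. For every $\kappa$-conditioned chain, with high probability over the smoothing, the parameters can be learned to accuracy $\epsilon$ from windows of length $O(\log_m n)$. The time and sample complexity are*
$$\mathrm{poly}\big(n,\ \kappa^{\log_m n},\ 1/\pi_{\min},\ 1/\epsilon\big).$$

The chain may be dense and may have short cycles everywhere. The bound stays polynomial when $\kappa$ is any fixed power of $m$, such as $m^{100}$.

**Technical contribution.** The task is to bound the least singular value of the matrix of likelihoods of $\tau\approx\log_m n$ consecutive outputs. This matrix is built from $\tau$ Khatri–Rao products, all using the same observation matrix, interleaved with multiplications by $T$. An argument that loses a factor $\mathrm{poly}(n)$ per step gives only a quasi-polynomial bound when $m$ is polylogarithmic. We lose $m^5\kappa$ per step. All outputs but the last are handled by a deterministic dimension expansion argument. The last is handled by a matrix scaling and one application of the matrix Chernoff bound.

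**Related work.** Allman, Matias and Rhodes [2] proved generic identifiability of HMMs. Huang, Ge, Kakade and Dahleh [12] showed that exact moments over windows of length $O(\log_m n)$ generically suffice. Alexandrovich, Holzmann and Leister [1] proved identifiability for ergodic full-rank chains with distinct output distributions, using windows of length polynomial in $n$. Pham et al. [15] give quantitative inverse bounds for Gaussian outputs, with exponents that grow with the number of nearby states.

After [16], the closest work is by Bhaskara, Chen, Perreault and Vijayaraghavan [6]. They give a smoothed guarantee with no cycle condition, and they allow any inverse polynomial perturbation. They need real-valued observations of dimension $m\ge n^{\Omega(1)}$, and at most $m^{1-\Omega(1)}$ nonzero entries in each row and column of $T$.

The learning algorithm here is the one in [12, 16], and only its analysis is new. That analysis borrows several ideas. The scalings are of the kind used by Forster [8] and Gurvits [10]. Scaling followed by a trace bound on rank appears in [4], and dimension expansion is derived from a Frobenius norm estimate in [13]. Lemma 3 is a robust relative of the theorems of Flanders [7] and Fortin and Reutenauer [9] on spaces of low-rank matrices. Theorem 1 follows the counting strategy of the lower bound in [16].

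**Outline.** Section 2 gives the setup and the idea of the proof. Section 3 states the learnability result in full, and Section 4 the lower bound. Section 5 lists what remains open. The main text contains sketches, and the appendices contain complete proofs.

## 2 Setup and overview

### 2.1 Notation and preliminaries

The hidden state and output at time $t$ are $h_t$ and $y_t$. The matrices $T\in\mathbb R^{n\times n}$ and $O\in\mathbb R^{m\times n}$ are column-stochastic, and $O_j$ is the output distribution of state $j$. The chain runs in a stationary distribution $\pi>0$. Its time reversal is $T'=\mathrm{diag}(\pi)\,T^\top\mathrm{diag}(\pi)^{-1}$. A sample is an independent window of consecutive outputs.

Logarithms are natural. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\preceq$ is the semidefinite order. The orthogonal projection onto a subspace $\mathcal E$ is $\Pi_{\mathcal E}$, and $\Pi^\perp=I-\Pi$. The letters $c,C$ denote positive absolute constants that may change between lines. The absolute constant $C_0$ is chosen last and is sufficiently large.

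For a symbol $a$ and a word $v=v_1\cdots v_t$, put
$$D_a=\mathrm{diag}(O_{a1},\dots,O_{an}),\qquad M_v=TD_{v_t}\cdots TD_{v_1},\qquad M_\emptyset=I .$$
The *likelihood matrix* $A^{(t)}\in\mathbb R^{m^t\times n}$ has rows $\mathbf 1^\top M_v$. Thus $A^{(t)}_{v,j}=\mathbb P[y_0\cdots y_{t-1}=v\mid h_0=j]$. Summing out the last symbol shows that $\|A^{(t)}x\|_1$ is nondecreasing in $t$.

### 2.2 Method of moments

Let $F_j$ and $F'_j$ be the laws of $(y_1,\dots,y_\tau)$ and $(y_{-1},\dots,y_{-\tau})$ given $h_0=j$. By the Markov property, the law of a window of length $2\tau+1$ is the tensor
$$\mathcal M=\sum_{j=1}^n F_j\otimes F'_j\otimes \pi_jO_j. \tag{1}$$
The algorithm estimates $\mathcal M$, decomposes it by simultaneous diagonalization, and reads $T$ and $O$ from the factors. Since $F=A^{(\tau)}T$, and similarly for $F'$, the main issue is the conditioning of $A^{(\tau)}$.

### 2.3 High-level proof strategy

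We describe the argument with exact ranks. Reserve half of the symbols for use as the last letter of a word. Suppose there is a nonzero space $\mathcal X$ of signed initial distributions that is poorly observed, in the sense that any one last letter reveals only a small fraction of any part of $\mathcal X$. Let $R_t$ be the dimension of the span of the functions
$$v\mapsto (M_vx)_j\qquad (x\in\mathcal X,\ j\in[n]),$$
where $v$ ranges over words of length $t$ in the unreserved symbols. Always $R_t\le n^2$.

One step of the HMM has two parts. The emission tensors each function carried by state $j$ with the output distribution of $j$. The transition then takes invertible linear combinations over states, which leaves the span unchanged. This is why the transition graph plays no role.

A function carried by many states splits into many independent functions at the emission, because those states have different output distributions. A function carried by only a few states involves only a few directions of $\mathcal X$. A random last letter would reveal a sizeable fraction of those directions, so such functions are rare. Hence $R_t$ grows by a factor $m^{\Omega(1)}$ at each step, which can last for only $O(\log_m n)$ steps.

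In the actual proof, $\mathcal X$ becomes an ellipsoid and $R_t$ becomes a rank up to nuclear norm error.

## 3 Learnability results

**Assumptions.**

1. *The chain is $\kappa$-conditioned:* $\|Tx\|_1\ge\|x\|_1/\kappa$ and $\|T'x\|_1\ge\|x\|_1/\kappa$ for all $x\in\mathbb R^n$.
2. *The outputs are $\rho$-smoothed:* $O_j=(1-\rho)\bar O_j+\rho u_j$ with $0<\rho\le1$. The chain and the stochastic matrix $\bar O$ are fixed first, and the $u_j$ are then drawn independently and uniformly from the probability simplex.
3. *The alphabet is large enough:* $\gamma:=\rho^6m/\log n\ge C_0$.

Throughout, $n\ge2$ and
$$\tau=\lfloor 8\log n/\log\gamma\rfloor+1 .$$

**Theorem 2.** *Under Assumptions 1–3, the following holds with probability at least $1-7/n$ over $O$. Given $n$ and bounds on $\kappa,\rho,\pi_{\min}$, the method of moments on windows of length $2\tau+1$ returns, with probability at least $2/3$, all entries of $T,O,\pi$ to within $\epsilon$, up to relabeling the states. Its time and sample complexity are $\mathrm{poly}((m\kappa)^\tau,1/\pi_{\min},1/\epsilon)$.*

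Under the hypotheses of the simplified statement, $m/\log n\ge m^{\delta/2}$ and so $\gamma\ge m^{\delta/5}$. Hence $\tau\le 40\delta^{-1}\log_m n+1$, and that statement follows. The core of Theorem 2 is the following bound.

**Theorem 3.** *Suppose $\|Tx\|_1\ge\|x\|_1/\kappa$ for all $x$, and Assumptions 2 and 3 hold. With probability at least $1-3/n$,*
$$\|A^{(\tau)}x\|_1\ \ge\ (m^5\kappa)^{-\tau}\,\|x\|_2\qquad\text{for all }x\in\mathbb R^n .$$

*Proof sketch.* Maximizing a log-determinant gives a positive definite $\Sigma$ with two properties. First, after rescaling by $\Sigma^{1/2}$, one last letter reveals on average only a small fraction of every direction. Second, if $\Sigma$ is not too large, then by the matrix Chernoff bound all last letters together reveal every direction. The first property drives the growth argument of Section 2.3, which shows that $\Sigma$ is not too large. See Appendix B. $\square$

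### 3.1 Discussion of the assumptions

1. *Conditioning.* This is the first assumption of [16]. There the exponent in $\kappa=m^{O(1)}$ is tied to the mass allowed on short cycles and on dense transitions. Here it is unrestricted. By Theorem 1, polynomial sample complexity for the whole class requires $\kappa\le m^{O(1)}$.

2. *Smoothing.* The matrix $\bar O$ may be deterministic, may give many states the same output, and may be tailored to $T$. Theorem 1 shows that $\rho\ge m^{-O(1)}$ is necessary. We do not claim that the exponent $6$ is optimal.

3. *Alphabet.* Theorem 1 shows that $m=\Omega(\log n)$ is necessary once short cycles are allowed. The result of [16] also covers large constant alphabets and outputs with small support, so Theorem 2 does not formally contain it.

### 3.2 Examples of transition matrices which satisfy the assumptions

1. *A permutation mixed with an arbitrary walk.* Let $T=(1-\beta)P+\beta U$, where $P$ is any permutation, $U$ is any doubly stochastic matrix, and $\beta<1/2$. Then $\kappa\le1/(1-2\beta)$. An open question in [16] asks about this family, with $P$ a cycle and $U$ a walk on a regular graph of large degree. That question has constant $m$. Theorem 2 gives a positive answer for $m\ge\log^{1+\delta}n$.

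2. *Lazy chains.* For every irreducible chain $U$, the chain $\frac23I+\frac13U$ is $3$-conditioned.

3. *Nearly memoryless chains.* The chain $\alpha P+(1-\alpha)\frac1n\mathbf 1\mathbf 1^\top$ is $(2/\alpha)$-conditioned. It is learnable in polynomial time even for $\alpha=m^{-100}$, when almost every step erases the state.

4. *Factorial HMMs.* The product of independent $\kappa_1$- and $\kappa_2$-conditioned chains is $\kappa_1\kappa_2$-conditioned. Neither factor needs to be sparse.

## 4 Lower bounds

**Theorem 1.** *Let $n$ be sufficiently large, $m\ge2$, $\kappa\ge8$ and $\kappa/\rho\le n$. Let $\ell\ge1$ satisfy $\binom{m+\ell}{\ell}\le\sqrt n$. Take the $\kappa$-conditioned chain*
$$T=\tfrac2\kappa I+\big(1-\tfrac2\kappa\big)\tfrac1n\mathbf 1\mathbf 1^\top,$$
*and let $O$ be $\rho$-smoothed with every $\bar O_j$ uniform. Suppose an estimator sees independent stationary sequences of any fixed lengths, with at most $\frac14\big(\frac{\kappa}{4\rho}\big)^\ell$ symbols in total. Then it recovers all columns of $O$, up to relabeling, to $\ell_1$ accuracy $\frac\rho2(2n)^{-1/(m-1)}$ with probability at most $1/2$ over $O$ and the data.*

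*Proof sketch.* With this few symbols, the chain is unlikely to keep its state through more than $\ell$ informative outputs. The data then reduce to at most $\sqrt n$ counts, too few to describe $n$ random columns. See Appendix A. $\square$

The accuracy in Theorem 1 is at least $\rho/(4n)$, and it is $\Omega(\rho)$ when $m\ge\log n$. Since $\binom{m+\ell}\ell\le(m+1)^\ell$, for $m\le n^{1/3}$ we may take $\ell=\lfloor\frac12\log_{m+1}n\rfloor$. This gives the lower bound $(\kappa/\rho)^{\Omega(\log_m n)}$. Since also $\binom{m+\ell}\ell\le(e+e\ell/m)^m$, for $m=o(\log n)$ we may take $\ell=\omega(\log n)$. This gives a superpolynomial bound already at $\kappa=8$ and $\rho=1$.

## 5 Conclusion and Future Work

For alphabets of size at least $\log^{1+\delta}n$, the worst-case cost of learning a smoothed HMM without rare states is governed by $\kappa^{\log_m n}$, and no condition on the transition graph is needed. Three cases remain open. For $m$ between $C_0\log n$ and $\log^{1+o(1)}n$, our bound is slightly superpolynomial. Perturbations of size $m^{-C}$ with $C\ge1/6$ are not covered. For constant alphabets, Theorem 1 shows that some further condition on $T$ is required, and we do not determine it.

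## References

[1] G. Alexandrovich, H. Holzmann, A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 2016.

[2] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[3] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

[4] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[5] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014. arXiv:1311.3651.

[6] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019. arXiv:1811.12361.

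[7] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[9] M. Fortin, C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 2004.

[10] L. Gurvits. Classical complexity and quantum entanglement. *JCSS*, 2004.

[11] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

[12] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Processing*, 2016.

[13] A. Lubotzky, E. Zelmanov. Dimension expanders. *J. Algebra*, 2008.

[14] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

[15] T. Pham, D. Le, A. Rinaldo, N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

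[16] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. *NIPS*, 2017. arXiv:1711.02309.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. Proof of the lower bound

Put $\alpha=2/\kappa$. The stationary distribution is uniform, $T'=T$, and $T^{-1}=\alpha^{-1}\big(I-(1-\alpha)\frac1n\mathbf 1\mathbf 1^\top\big)$. So the chain is $\kappa$-conditioned.

Generate the $N$ observed symbols as follows. At each step the chain keeps its state with probability $\alpha$, and otherwise *restarts* at a uniform state. Each output is *marked* with probability $\rho$. A marked output is drawn from $u_{h_t}$, and an unmarked output is uniform. The pattern of restarts and marks is independent of $O$. A *run* is a maximal stretch of one sequence with no restart.

After a mark, the probability of another mark in the same run is at most $\sum_{s\ge1}\alpha^s\rho\le4\rho/\kappa$. So some run has more than $\ell$ marks with probability at most $N(4\rho/\kappa)^\ell\le1/4$. Fix a pattern with no such run, and reveal it to the estimator.

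Given $O$, the runs are independent. The marked outputs of a run with $s$ marks have law $\frac1n\sum_ju_j^{\otimes s}$, which is invariant under reordering. Consider the table that counts, for each multiset of at most $\ell$ symbols, the runs whose marked outputs form that multiset. This table is a sufficient statistic for $O$. It has $\binom{m+\ell}{\ell}\le\sqrt n$ entries, so it takes at most $(N+1)^{\sqrt n}$ values. The success probability is therefore at most $(N+1)^{\sqrt n}$ times the largest success probability of a fixed guess.

For a fixed guess and a fixed relabeling, each $u_j$ must lie in a given $\ell_1$ ball of radius $r=\frac12(2n)^{-1/(m-1)}$. Comparing volumes in the first $m-1$ coordinates bounds the probability of this by $(2r)^{m-1}=1/(2n)$. So a fixed guess succeeds with probability at most $n!\,(2n)^{-n}\le2^{-n}$.

Finally, $\binom{\ell+2}{2}\le\sqrt n$ gives $\ell\le2n^{1/4}$, and $N+1\le n^\ell$. The total success probability is at most $\frac14+2^{-n}\exp(2n^{3/4}\log n)\le\frac12$. $\square$

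## Appendix B. Proofs for Section 3: Learnability results

We use two published results.

**Fact 1** (matrix Chernoff bound [17, Theorem 1.1 and Remark 5.3]). *Let $H_1,\dots,H_k$ be independent random $n\times n$ matrices with $0\preceq H_p\preceq I$ and $\sum_p\mathbb EH_p\succeq\mu I$. Then $\sum_pH_p\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/8}$.*

**Fact 2** (robust simultaneous diagonalization [5, Theorem 2.3]). *Consider a tensor $\sum_{j=1}^na_j\otimes b_j\otimes c_j$ whose factors have norm at most $1$. Suppose the matrices with columns $a_j$ and with columns $b_j$ have condition number at most $K$, and the vectors $c_j/\|c_j\|_2$ are nonnegative and pairwise at distance at least $1/K$. Suppose the tensor is given with entrywise error at most $\epsilon$ times an inverse polynomial in $K$ and the dimensions. Then a polynomial time algorithm returns each rank-one term to within $\epsilon$, up to relabeling, with high probability.*

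**Splitting the alphabet.** Put
$$k=\lfloor m/4\rfloor,\qquad\eta=\frac{32\log n}{k},\qquad\omega=\frac{8\rho}{k}.$$
Assumption 3 gives $k\ge m/5$ and $\rho\ge m^{-1/6}$. Hence
$$\eta\le160\rho^6/\gamma,\qquad \eta,\omega\le 1,\qquad\eta^2\omega\ge m^{-4}.\tag{2}$$
Fix $2k$ disjoint pairs of symbols. Call $k$ of them *inner* and the other $k$ *final*. Let $d_j\in\mathbb R^{2k}$ be the restriction of $O_j$ to the inner symbols. For a final pair $p=(a,a')$, define $g_p\in[-1,1]^n$ by $g_{pj}=O_{aj}-O_{a'j}$.

**Lemma 1.** *One can condition on part of the randomness of $O$, including all the $d_j$, so that the following hold with probability at least $1-2/n$.*

*(a) There are vectors $\phi_j\in[-1,1]^{2k}$ such that, for all inner symbols $a$ and all states $i\ne j$,*
$$\langle\phi_j,d_j\rangle\ge\rho/400,\qquad|\phi_{aj}|\,d_{aj}\le8/k,\qquad|\langle\phi_i,\phi_j\rangle|\le k\sqrt\eta .$$

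*(b) Conditionally, $g_{pj}=\mu_{pj}+\omega_{pj}\xi_{pj}$, where the $\xi_{pj}$ are independent uniform signs, and $\mu_{pj}$ and $\omega_{pj}\in[0,\omega]$ are constants. For each $j$, at least half of the final pairs $p$ have $\omega_{pj}\ge\omega/800$.*

Outside the proof of Lemma 1, we fix such a conditioning. Then $\mathbb E$ refers only to the signs $\xi_{pj}$, and $p$ ranges over the final pairs.

**Soft ranks.** A *family* is a tuple $Z=(Z_1,\dots,Z_n)$ of real $N\times n$ matrices, for some $N$. Scalars and matrices multiply a family termwise. Define
$$\mathrm{rk}(Z)=\min_{\mathcal E\subseteq\mathbb R^N}\Big(\dim\mathcal E+\sum_j\|\Pi_{\mathcal E}^\perp Z_j\|_*\Big),$$
where the minimum is over subspaces. Then $\mathrm{rk}(Z)\le n^2$, and $\mathrm{rk}(sZ)$ is nondecreasing in $s\ge0$. The identity $\Pi^\perp_{\mathcal E+\mathcal E'}=\Pi^\perp_{\mathcal E+\mathcal E'}\Pi^\perp_{\mathcal E'}\Pi^\perp_{\mathcal E}$ gives, for every $\mathcal E$,
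$$\mathrm{rk}(Z)\le\dim\mathcal E+\mathrm{rk}(\Pi_{\mathcal E}^\perp Z).\tag{3}$$

For a single matrix $B$ with singular values $s_i$, put
$$r(B)=\sum_i\min(s_i,1),\qquad H(B)=B^\top B\,(I+B^\top B)^{-1}.$$
We have $0\preceq H(B)\preceq I$ and $H(B)\preceq B^\top B$. Also $H(LB)\preceq H(B)$ whenever $\|L\|\le1$, because $H(B)=I-(I+B^\top B)^{-1}$.

Write $Z(g)=\sum_jg_jZ_j$, and let $d\otimes Z$ be the family $(d_j\otimes Z_j)_j$ of $2kN\times n$ matrices. Call a nonrandom family $Z$ *balanced* if
$$\frac1k\sum_p\mathbb E\,H(Z(g_p))\preceq\eta I .$$
If $Z$ is balanced, then so is $LZ$ for every fixed $L$ with $\|L\|\le1$.

The next two lemmas are the two halves of the argument in Section 2.3. The first removes the functions carried by many states. The second shows that in a balanced family few functions remain.

**Lemma 2.** *For every family $Z$ there are a subspace $\mathcal E$ and a number $\nu\le C\eta^{-2/3}\rho^{-2}\,\mathrm{rk}(m\,d\otimes Z)$ such that*
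$$\dim\mathcal E\le2\eta\nu,\qquad\sum_jr(\Pi_{\mathcal E}^\perp Z_j)\le3\nu .$$

**Lemma 3.** *If $Z$ is balanced, then $\mathrm{rk}(\eta^2\omega Z)\le C\eta\sum_jr(Z_j)$.*

### B.1 Proof of Theorem 3

Let $Z$ be balanced. Take $\mathcal E$ and $\nu$ from Lemma 2, and apply Lemma 3 to $\Pi_{\mathcal E}^\perp Z$. By (2) and (3),
$$\mathrm{rk}(m^{-4}Z)\le C\eta\nu\le C\gamma^{-1/3}\,\mathrm{rk}(m\,d\otimes Z)\le\gamma^{-1/4}\,\mathrm{rk}(m\,d\otimes Z).\tag{4}$$

*Step 1: scaling.* Put $\lambda=1/(m^5\kappa)$. Let $B_p$ be the matrix with rows $g_p^\top M_v$, where $v$ ranges over words of length less than $\tau$ in the inner symbols. These $M_v$ are fixed by the conditioning, so the $B_p$ are independent. Let $\Sigma\succ0$ maximize
$$\eta\log\det\Sigma-\frac\eta2\lambda^{2\tau}\operatorname{tr}\Sigma-\frac1k\sum_p\mathbb E\log\det(I+B_p\Sigma B_p^\top).$$
A maximizer exists, because the last term is nonpositive and the first two together have compact superlevel sets. It does not depend on the signs. Set the gradient to zero and multiply on both sides by $\Sigma^{1/2}$. This gives
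$$\frac1k\sum_p\mathbb E\,H(B_p\Sigma^{1/2})=\eta I-\frac\eta2\lambda^{2\tau}\Sigma.\tag{5}$$

*Step 2: $\Sigma$ is not too large.* For $0\le t\le\tau$, let $Z^{(t)}_j$ be the matrix with rows $e_j^\top M_v\Sigma^{1/2}$, where $v$ ranges over inner words of length $t$. For $t<\tau$, the matrix $Z^{(t)}(g_p)$ consists of some of the rows of $B_p\Sigma^{1/2}$. So $Z^{(t)}$ is balanced, by (5).

Since $M_{va}=TD_aM_v$, we have $Z^{(t+1)}_i=\sum_jT_{ij}\,d_j\otimes Z^{(t)}_j$. Therefore
$$d_j\otimes Z_j^{(t)}=\sum_i(T^{-1})_{ji}\,Z_i^{(t+1)}.$$
Every column of $T^{-1}$ has $\ell_1$ norm at most $\kappa$. Using the same subspace for both families, the triangle inequality gives
$$\mathrm{rk}\big(\tfrac s\kappa\,d\otimes Z^{(t)}\big)\le\mathrm{rk}\big(sZ^{(t+1)}\big)\qquad(s\ge0).$$
For $0<s\le1$ and $t<\tau$, apply (4) to the balanced family $\frac{s}{m\kappa}Z^{(t)}$. We obtain
$$\mathrm{rk}\big(s\lambda Z^{(t)}\big)\le\gamma^{-1/4}\,\mathrm{rk}\big(sZ^{(t+1)}\big).$$
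Iterating this inequality,
$$\mathrm{rk}\big(\lambda^\tau Z^{(0)}\big)\le\gamma^{-\tau/4}\,\mathrm{rk}\big(Z^{(\tau)}\big)\le\gamma^{-\tau/4}n^2<1 .$$
The optimal subspace on the left must then be zero. Since $Z^{(0)}_j=e_j^\top\Sigma^{1/2}$, this means $\sum_j\sqrt{\Sigma_{jj}}<\lambda^{-\tau}$. Hence
$$\Sigma\preceq\lambda^{-2\tau}I.\tag{6}$$

*Step 3: concentration.* By (5) and (6), $\sum_p\mathbb EH(B_p\Sigma^{1/2})\succeq\frac{k\eta}2I=(16\log n)I$. By Fact 1, with probability at least $1-1/n$,
$$\sum_p\Sigma^{1/2}B_p^\top B_p\Sigma^{1/2}\succeq\sum_pH(B_p\Sigma^{1/2})\succeq(8\log n)I .$$
With (6), this gives $\sum_p\|B_px\|_2^2\ge(8\log n)\lambda^{2\tau}\|x\|_2^2$ for all $x$.

For $p=(a,a')$ and a word $v$ of length $t$,
$$g_p^\top M_vx=(A^{(t+1)}x)_{va}-(A^{(t+1)}x)_{va'} .$$
For fixed $t$, different choices of $(v,p)$ use different entries of $A^{(t+1)}x$. So
$$\sum_p\|B_px\|_2^2\le\sum_{t<\tau}\|A^{(t+1)}x\|_1^2\le\tau\,\|A^{(\tau)}x\|_1^2 .$$
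Since $\tau\le8\log n$, the theorem follows. The total failure probability is at most $2/n+1/n$. $\square$

### B.2 Proof of Theorem 2

Apply Theorem 3 to $T$ and to $T'$. Both conclusions hold with probability at least $1-6/n$. Write $A=A^{(\tau)}$. Then $\sigma_{\min}(A)\ge(m^6\kappa)^{-\tau}$, and in particular $n\le m^\tau$. Also $\sigma_{\min}(T)\ge1/(\kappa\sqrt n)$, and a column-stochastic matrix with $n$ columns has norm at most $\sqrt n$. So $F=AT$ has condition number $(m\kappa)^{O(\tau)}$. The same holds for $F'$.

The entry $O_{1j}$ has density at most $m/\rho$. So with probability at least $1-1/n$, all $i\ne j$ satisfy $\|O_i-O_j\|_1\ge\rho/(mn^3)$. Any probability vectors $x,y\in\mathbb R^m$ satisfy
$$\|x-y\|_1\le2\sqrt m\,\Big\|\frac x{\|x\|_2}-\frac y{\|y\|_2}\Big\|_2 .$$
Thus the decomposition (1) meets the hypotheses of Fact 2 with $K=(m\kappa)^{O(\tau)}$.

The empirical tensor from $N$ windows has expected squared Frobenius error at most $1/N$. So for any $\epsilon'$, we can recover each term $F_j\otimes F'_j\otimes\pi_jO_j$ to accuracy $\epsilon'$ with $\mathrm{poly}(K,1/\epsilon')$ samples and time. The total mass of this term is $\pi_j$. Its normalized marginals give $F_j$ and $O_j$, with error at most $\epsilon'\,\mathrm{poly}(K,1/\pi_{\min})$.

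Let $F_j^-$ be $F_j$ with its last symbol summed out. Then $A_j=O_j\otimes F_j^-$, so we also obtain $A$. Output $\hat T=\hat A^\dagger\hat F$. Once $\|\hat A-A\|\le\sigma_{\min}(A)/2$,
$$\|\hat T-T\|\le\frac{2}{\sigma_{\min}(A)}\big(\|\hat F-F\|+\sqrt n\,\|\hat A-A\|\big).$$
Taking $\epsilon'=\epsilon/\mathrm{poly}(K,1/\pi_{\min})$ completes the proof. $\square$

### B.3 Proof of Lemma 1

Call an inner or final pair $p=(a,a')$ *good* for state $j$ if
$$\bar O_{aj}+\bar O_{a'j}+u_{aj}+u_{a'j}\le\frac8k\qquad\text{and}\qquad|u_{aj}-u_{a'j}|\ge\frac1{100k}.$$
For each $j$, the first condition fails for at most $k/4$ pairs, since its left sides sum to at most $2$.

For the second condition, write $u_j=z/\|z\|_1$, where $z$ has independent standard exponential entries. The variables $|z_a-z_{a'}|$ are again independent standard exponentials, so each exceeds $1/10$ with probability more than $0.9$. Except with probability $3e^{-cm}$, this happens for at least $3k/4$ inner pairs and at least $3k/4$ final pairs, and also $\|z\|_1\le2m\le10k$. Since $m\ge C_0\log n$, with probability at least $1-1/n$ every state has at least $k/2$ good pairs of each kind.

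Condition on the unordered pairs $\{u_{aj},u_{a'j}\}$ and on the entries at unpaired symbols. This determines which pairs are good. By exchangeability, the signs $\xi_{pj}=\operatorname{sign}(u_{aj}-u_{a'j})$ remain independent and uniform.

For each inner pair $p=(a,a')$ that is good for $j$, set $\phi_{aj}=\xi_{pj}$ and $\phi_{a'j}=-\xi_{pj}$. Set all other entries of $\phi_j$ to zero. Then $|\phi_{aj}|d_{aj}\le8/k$. Summing over the inner pairs that are good for $j$,
$$\langle\phi_j,d_j\rangle=\rho\sum_p|u_{aj}-u_{a'j}|+(1-\rho)\sum_p\xi_{pj}(\bar O_{aj}-\bar O_{a'j}).$$
The first term is at least $\rho/200$.

By Hoeffding's inequality, a sum of $k$ independent signs with coefficients in $[-1,1]$ exceeds $\sqrt{8k\log n}=\frac k2\sqrt\eta$ in absolute value with probability at most $2n^{-4}$. Apply this to the second term above, for each $j$. Apply it also to $\frac12\langle\phi_i,\phi_j\rangle$, which is the sum of $\xi_{pi}\xi_{pj}$ over the inner pairs good for both states. With probability at least $1-1/n$, all $i\neq j$ satisfy
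$$\langle\phi_j,d_j\rangle\ge\rho/200-4\sqrt\eta\ge\rho/400,\qquad|\langle\phi_i,\phi_j\rangle|\le k\sqrt\eta,$$
where we used (2). This proves (a).

Now condition also on all signs except the $\xi_{pj}$ with $p$ final and good for $j$. For those $(p,j)$ we have $\omega_{pj}=\rho|u_{aj}-u_{a'j}|\in[\omega/800,\omega]$. For the others, $g_{pj}$ is constant, and we take $\omega_{pj}=0$ with a dummy sign. This proves (b). $\square$

### B.4 Proof of Lemma 2

Assume $Z\ne0$, and put $b=\mathrm{rk}(m\,d\otimes Z)$.

*Step 1: scaling.* Let $h(x)=2\log(1+\sqrt x)$. Let $Y\succ0$ be an $N\times N$ matrix minimizing
$$\eta^{-1}(\operatorname{tr}Y-\log\det Y)+\sum_j\operatorname{tr}h(Z_j^\top YZ_j).$$
A minimizer exists, because the first term has compact sublevel sets and the second is nonnegative. The objective is smooth, because $Z_j^\top YZ_j$ is positive definite on the row space of $Z_j$ and zero on its complement.

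Let $\alpha$ index the nonzero singular values $s_\alpha$ of all the matrices $Y^{1/2}Z_j$. Let $j(\alpha)$ be the corresponding state and $f_\alpha$ the left singular vector. Put
$$q_\alpha=s_\alpha^2h'(s_\alpha^2)=\frac{s_\alpha}{1+s_\alpha},\qquad\nu=\sum_\alpha q_\alpha,$$
and let $W$ be the matrix with columns $\sqrt{q_\alpha}f_\alpha$. Set the gradient to zero and multiply on both sides by $Y^{1/2}$. This gives $WW^\top=(I-Y)/\eta$. Consequently
$$Y\preceq I,\qquad\operatorname{tr}(I-Y)=\eta\nu,\qquad\|W\|^2\le1/\eta,\qquad\|W\|_F^2=\nu .$$

Let $\mathcal E$ be the span of the eigenvectors of $Y$ with eigenvalue below $1/4$. Then $\dim\mathcal E\le\frac43\eta\nu$. Since $\|\Pi_{\mathcal E}^\perp Y^{-1/2}\|\le2$,
$$\sum_jr(\Pi^\perp_{\mathcal E}Z_j)\le\sum_\alpha\min(2s_\alpha,1)\le3\nu .$$
It remains to bound $\nu$.

*Step 2: an approximate common row space.* For each inner symbol $a$, let $\Delta_a$ and $\Phi_a$ be the diagonal matrices, indexed by $\alpha$, with entries $d_{a,j(\alpha)}$ and $\phi_{a,j(\alpha)}$. We claim that some orthogonal projection $\Pi$ of rank at most $b$ satisfies
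$$\sum_a\|W\Delta_a\Pi^\perp\|_F^2\le b/m.\tag{7}$$

By the definition of $b$, there is a subspace $\mathcal G_0$ of dimension at most $b$ with $\sum_j\|\Pi_{\mathcal G_0}^\perp(d_j\otimes Z_j)\|_*\le b/m$. Put $\mathcal G=(I\otimes Y^{1/2})\mathcal G_0$, and define $L_jz=\Pi^\perp_{\mathcal G}(d_j\otimes z)$. Then $\|L_j\|\le\|d_j\|_2\le1$, and
$$L_jY^{1/2}Z_j=\Pi^\perp_{\mathcal G}\,(I\otimes Y^{1/2})\,\Pi^\perp_{\mathcal G_0}(d_j\otimes Z_j).$$
Since $Y\preceq I$, it follows that $\sum_j\|L_jY^{1/2}Z_j\|_*\le b/m$.

Let $U_j$ be $Y^{1/2}Z_j$ with its nonzero singular values replaced by $1$. Then
$$\sum_{\alpha:\,j(\alpha)=j}s_\alpha\|L_jf_\alpha\|_2^2=\operatorname{tr}\big[(L_jU_j)^\top L_jY^{1/2}Z_j\big]\le\|L_jY^{1/2}Z_j\|_* .$$
Let $\widehat W$ be the vertical stack of the matrices $W\Delta_a$. Its columns are $\sqrt{q_\alpha}\,d_{j(\alpha)}\otimes f_\alpha$. Since $q_\alpha\le s_\alpha$, summing the last display over $j$ gives $\|\Pi_{\mathcal G}^\perp\widehat W\|_F^2\le b/m$. Let $\Pi$ project onto the row space of $\Pi_{\mathcal G}\widehat W$. Then $\widehat W\Pi^\perp=\Pi_{\mathcal G}^\perp\widehat W\Pi^\perp$, which proves (7).

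*Step 3: the matrices $W\Phi_a$ mostly avoid this space.* Put $G=W^\top W$. Then
$$\sum_a\|W\Phi_a\Pi\|_F^2=\sum_{\alpha,\alpha'}\langle\phi_{j(\alpha)},\phi_{j(\alpha')}\rangle\,G_{\alpha\alpha'}\,\Pi_{\alpha\alpha'} .$$
The terms with $\alpha=\alpha'$ contribute at most $2kb$. The terms with $\alpha\ne\alpha'$ and $j(\alpha)=j(\alpha')$ vanish, because $f_\alpha\perp f_{\alpha'}$. By Lemma 1(a), the other terms contribute at most $k\sqrt\eta\,\|G\|_F\|\Pi\|_F$. Since $\|G\|_F^2\le\nu/\eta$, the whole sum is at most $k(2b+\sqrt{\nu b})$.

Let $\Gamma_a$ project onto the left singular vectors of $W\Phi_a\Pi$ with singular value above $\eta^{-1/3}$. Then
$$\|\Gamma_a^\perp W\Phi_a\Pi\|\le\eta^{-1/3},\qquad\sum_a\operatorname{rank}\Gamma_a\le\eta^{2/3}k\,(2b+\sqrt{\nu b}).\tag{8}$$

*Step 4: a trace bound.* By Lemma 1(a),
$$\frac{\rho\nu}{400}\le\sum_\alpha q_\alpha\langle\phi_{j(\alpha)},d_{j(\alpha)}\rangle=\sum_a\operatorname{tr}(W\Delta_a\Phi_aW^\top)=S_1+S_2+S_3,$$
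where
$$\begin{aligned}
S_1&=\sum_a\operatorname{tr}(W\Delta_a\Phi_aW^\top\Gamma_a),\\
S_2&=\sum_a\operatorname{tr}(W\Delta_a\Pi\,\Phi_aW^\top\Gamma_a^\perp),\\
S_3&=\sum_a\operatorname{tr}(W\Delta_a\Pi^\perp\Phi_aW^\top\Gamma_a^\perp).
\end{aligned}$$
Since $\|\Delta_a\Phi_a\|\le8/k$ and $\|W\|^2\le1/\eta$, the rank bound in (8) gives
$$S_1\le8\eta^{-1/3}(2b+\sqrt{\nu b}).$$
Since $\Delta_a\succeq0$ and $\sum_a\Delta_a\preceq I$, the norm bound in (8) and Cauchy–Schwarz give
$$S_2\le\eta^{-1/3}\sum_a\|W\Delta_a\Pi\|_*\le\eta^{-1/3}\sum_a\|W\Delta_a^{1/2}\|_F\,\|\Delta_a^{1/2}\Pi\|_F\le\eta^{-1/3}\sqrt{\nu b}.$$
By (7) and $2k\le m$,
$$S_3\le\sqrt\nu\sum_a\|W\Delta_a\Pi^\perp\|_F\le\sqrt{\nu b}.$$
Altogether, $\rho\nu/400\le\eta^{-1/3}(16b+10\sqrt{\nu b})$. So either $\nu\le b$ or $\sqrt\nu\le C\eta^{-1/3}\rho^{-1}\sqrt b$. In both cases $\nu\le C\eta^{-2/3}\rho^{-2}b$. $\square$

### B.5 Proof of Lemma 3

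We first prove a matrix form of the second moment method.

**Lemma 4.** *Let $X=X_0+\sum_{j\ge1}\xi_jX_j$, where the $X_j$ are fixed matrices and the $\xi_j$ are independent uniform signs. Suppose $\mathbb EXX^\top\preceq I$, and put $\Lambda=\mathbb EX^\top X$. Then $\mathbb EH(X)\succeq\Lambda(\Lambda+3I)^{-1}$.*

*Proof.* Multiplying $X$ by an independent sign changes neither $X^\top X$ nor $XX^\top$. So we may assume $X=\sum_{j\ge0}\xi_jX_j$. Put $Q=X^\top X$ and $N_{ij}=X_i^\top X_j$. Then $Q=\Lambda+\sum_{i<j}\xi_i\xi_j(N_{ij}+N_{ij}^\top)$. Every square matrix $N$ satisfies $(N+N^\top)^2\preceq2NN^\top+2N^\top N$. Together with $\sum_jX_jX_j^\top\preceq I$, this gives
$$\mathbb EQ^2\preceq\Lambda^2+2\sum_{i\ne j}X_i^\top X_jX_j^\top X_i\preceq\Lambda^2+2\Lambda .$$
Let $J=(\Lambda+3I)^{-1}$. Expanding $(I-J(I+Q))\,H(X)\,(I-(I+Q)J)\succeq0$ gives
$$H(X)\succeq JQ+QJ-J(Q+Q^2)J .$$
Taking expectations, $\mathbb EH(X)\succeq2\Lambda J-J(\Lambda^2+3\Lambda)J=\Lambda J$. $\square$

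Now let $Z$ be balanced, and put $R=\sum_jr(Z_j)$. The family $V=\eta Z$ is also balanced. In this subsection write $B_p=V(g_p)$.

*Step 1: the matrices $B_p$ have small rank on average.* Let $\mathcal X$ be the span of the right singular vectors of all the $Z_j$ with singular value at least $1$. Then
$$\dim\mathcal X+\sum_j\|Z_j\Pi_{\mathcal X}^\perp\|_*\le R .$$
For any $B$ we have $H(B)=B^\top(I+BB^\top)^{-1}B$ and $\|B^\top(I+BB^\top)^{-1}\|\le1$. Since $|g_{pj}|\le1$,
$$\operatorname{tr}\big(H(B_p)\Pi_{\mathcal X}^\perp\big)\le\|B_p\Pi_{\mathcal X}^\perp\|_*\le\eta\sum_j\|Z_j\Pi^\perp_{\mathcal X}\|_* .$$
Since $V$ is balanced, the average over $p$ of $\mathbb E\operatorname{tr}(H(B_p)\Pi_{\mathcal X})$ is at most $\eta\dim\mathcal X$. Adding the two bounds,
$$\frac1k\sum_p\mathbb E\operatorname{tr}H(B_p)\le\eta R.\tag{9}$$

*Step 2: from the random combinations to the whole family.* Put
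$$S=\omega^2\sum_jV_jV_j^\top,\qquad\Omega_j=\omega^2V_j^\top(I+S)^{-1}V_j,\qquad\Omega=\sum_j\Omega_j .$$
Note that $\operatorname{tr}\Omega=\operatorname{tr}(I-(I+S)^{-1})$. We show that $\operatorname{tr}\Omega\le C\eta R$.

Let $\bar B_p=\mathbb EB_p$ and $Y_p=(I+S+\bar B_p\bar B_p^\top)^{-1}$. Define
$$\Lambda_p=\mathbb E\,B_p^\top Y_pB_p=\bar B_p^\top Y_p\bar B_p+\sum_j\omega_{pj}^2V_j^\top Y_pV_j .$$
The first summand is at most $I$. Since $Y_p\preceq(I+S)^{-1}$, we get $\Lambda_p\preceq I+\Omega$.

We have $\mathbb EB_pB_p^\top\preceq S+\bar B_p\bar B_p^\top$, so Lemma 4 applies to $Y_p^{1/2}B_p$. As $Y_p\preceq I$, it gives
$$\mathbb EH(B_p)\succeq\mathbb EH(Y_p^{1/2}B_p)\succeq\Lambda_p(\Lambda_p+3I)^{-1}.$$
The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence
$$\operatorname{tr}\Lambda_p=\operatorname{tr}\big[(\Lambda_p+3I)\cdot\Lambda_p(\Lambda_p+3I)^{-1}\big]\le\operatorname{tr}\big[(\Omega+4I)\,\mathbb EH(B_p)\big].$$
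Average over $p$. Since $V$ is balanced, (9) gives
$$\frac1k\sum_p\operatorname{tr}\Lambda_p\le\eta\operatorname{tr}\Omega+4\eta R.\tag{10}$$

For a lower bound, put $c_1=800^{-2}$ and $\mathcal J_p=\{j:\omega_{pj}<\omega/800\}$. Then
$$\begin{aligned}
\operatorname{tr}\Lambda_p&\ge c_1\Big(\operatorname{tr}\big[Y_p(S+\bar B_p\bar B_p^\top)\big]-\omega^2\sum_{j\in\mathcal J_p}\operatorname{tr}(V_j^\top Y_pV_j)\Big)\\
&\ge c_1\Big(\operatorname{tr}\Omega-\sum_{j\in\mathcal J_p}\operatorname{tr}\Omega_j\Big).
\end{aligned}$$
The second line uses $Y_p(S+\bar B_p\bar B_p^\top)=I-Y_p$ and $Y_p\preceq(I+S)^{-1}$. By Lemma 1(b), each $j$ lies in $\mathcal J_p$ for at most half of the $p$. So the left side of (10) is at least $\frac{c_1}2\operatorname{tr}\Omega$. By (2) we have $\eta\le c_1/4$, and therefore $\operatorname{tr}\Omega\le16\eta R/c_1$.

*Step 3: conclusion.* Let $\mathcal E$ be the span of the eigenvectors of $S$ with eigenvalue above $1$. Then $\dim\mathcal E\le2\operatorname{tr}\Omega$. Since $\omega^2V_jV_j^\top\preceq S$, we have $\|\Pi_{\mathcal E}^\perp\omega V_j\|\le1$. Thus
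$$\|\Pi_{\mathcal E}^\perp\omega V_j\|_*=r(\Pi_{\mathcal E}^\perp\,\omega\eta Z_j)\le r(Z_j).$$
It follows that
$$\mathrm{rk}(\eta^2\omega Z)=\mathrm{rk}(\eta\omega V)\le2\operatorname{tr}\Omega+\eta R\le C\eta R.\qquad\square$$
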